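# The asymptotic cost of eliminating interference in block designs with many treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact designs are studied under an interference model with one set of neighbor effects for each displacement in a finite symmetric set $S\subset\mathbb Z^D$. Errors are uncorrelated, each block has as many plots as there are treatments, and the number $n$ of blocks tends to infinity while the blocks grow faster. Under the $A$-criterion, randomized complete blocks then lose at least $|S|$ replicates. It is shown that, for every fixed $S$, the best design loses fewer than four. Every design loses at least $4(1-1/\omega)^2$, where $\omega$ is the largest number of mutually interfering plots. For neighborhoods with a cyclic $\omega$-coloring, which include the usual ones on a line and in the plane, the least loss is determined exactly when $\omega\le4$ or $\omega$ exceeds an absolute constant, and within a factor $49/48$ otherwise. These bounds on the least loss are halved under the undirectional model. For interference of large range $h$ on a line and sufficiently many treatments, the optimal efficiency jumps from zero to nearly one as $n/h$ passes one.

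## 1. Introduction

The yield of a plot in a field trial often depends on the treatments applied around it. The usual remedy is to fit neighbor effects and to choose a design in which they are balanced. Druilhet (1999) proved optimality properties of neighbor balanced designs, and Ai, Ge and Chan (2007) considered neighbors at larger distances. Optimization over all designs, by the method of Kushner (1997), began with Kunert and Martin (2000) and Kunert and Mersmann (2011). Zheng (2015) characterized the universally optimal approximate designs by linear equations. He showed that, for a persymmetric covariance matrix, the optimum is the same whether or not the left and right effects are equal. He also pointed to asymmetric exact designs, in models with several sets of treatment-related nuisance parameters, as the purpose of such equations. Zheng, Ai and Li (2017) and Hedayat, Xu and Zheng (2020) treated circular and two-dimensional blocks.

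Neighbor balance requires a replication comparable to the number of treatments, which a large variety trial cannot afford. Azaïs, Bailey and Monod (1993) therefore constructed partially neighbor balanced designs in few complete blocks. The approximate theory does not say how good a design of that size can be. With left and right effects and blocks of $t$ plots for $t$ treatments, its optimum has efficiency $1-O(t^{-2})$ whatever the number of blocks. Counting degrees of freedom suggests instead that each set of neighbor effects costs one replicate. This paper shows that randomization pays at least that price, while the best design pays a bounded price, however many sets there are.

A block is a box $\mathcal B\subset\mathbb Z^D$ with $t$ plots. A design assigns one of $t$ treatments, $d(i,x)$, to plot $x$ of block $i$, $1\le i\le n$. No restriction is placed on the assignment. If every block contains every treatment, $d$ is a *complete block design*. Let $S=-S$ be a finite nonempty subset of $\mathbb Z^D\setminus\{0\}$. The model is
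$$Y_{ix}=\beta_i+\tau_{d(i,x)}+\sum_{s\in S}\lambda_{s,d(i,x+s)}+\varepsilon_{ix},\tag{1}$$
with uncorrelated errors of variance one. There are no guard plots, so terms with $x+s\notin\mathcal B$ are absent. The case $D=1$, $S=\{\pm1\}$ has the mean structure studied by Zheng (2015).

Let $U$, $T_0$ and $T_s$ be the design matrices of $\beta$, $\tau$ and $\lambda_s$. The information matrix for $\tau$ is
$$C_d=T_0'\,\mathrm{pr}^\perp(U\mid T_s,\ s\in S)\,T_0 .$$
The design is *connected* if $C_d$ has rank $t-1$. Its $A$-efficiency and its *loss* are then
$$\mathcal E(d)=\frac{t-1}{n\operatorname{tr}C_d^+},\qquad L(d)=n\Big(\frac1{\mathcal E(d)}-1\Big).$$
Otherwise $\mathcal E(d)=0$ and $L(d)=\infty$. The average variance of a treatment difference is $(2/n)(1+L/n)\approx2/(n-L)$, so $L$ counts the replicates given up to interference. Let $L^*$ be the least loss among all designs and $L^c$ the least among complete block designs.

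Two integers describe $S$. The first, $\omega$, is the largest size of a subset of $\mathbb Z^D$ whose nonzero differences all lie in $S$. The second, $q$, is the least number of colors in a *cyclic coloring*, that is, a homomorphism $\mathbb Z^D\to\mathbb Z_q$ with no zero in $S$. Clearly $\omega\le q$. Also $q<\infty$, since
$$0<\Big|\sum_{i=1}^D x_i(R+1)^{i-1}\Big|<(R+1)^D\qquad\text{for }0<\|x\|_\infty\le R.\tag{2}$$
Define
$$c(q)=\inf_{\rho=2,3,\dots}\frac{\rho^2(q-1)}{(\rho-1)(\rho+q-1)}.$$
Its values for $q=2,\dots,6$ are $1$, $16/9$, $9/4$, $18/7$ and $45/16$. For $q\ge7$ it equals $4(q-1)/(q+1)$.

Most limits are taken under the following condition, which implies $t/n\to\infty$.

**(A)** $S$ is fixed, $n\to\infty$ and $b^D/n\to\infty$, where $b$ is the shortest side of $\mathcal B$.

The main result is that, under (A),
$$4(1-1/\omega)^2\le\liminf L^*\le\limsup L^c\le c(q)<4.$$
Moreover, $L^*\to c(q)$ if $\omega=q$ and this number is at most four or sufficiently large. For the finitely many remaining values of $\omega=q$, a gap of at most $49/48$ is left. The limit is not determined when $\omega<q$.

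Section 2 proves the lower bounds. Section 3 constructs the designs and compares them with randomization. Section 4 treats the undirectional model, and Section 5 lets the range of interference grow with $n$. Examples are given in Section 6. Throughout, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, $J$ is a matrix of ones and $B_t=I-J/t$.

## 2. Lower bounds for all designs

In this section $h=\omega-1$. Among $\omega$ mutually interfering plots, any one can be regarded as carrying the direct effect. Hence the variance of a design bounds every diagonal block of one inverse matrix. The trace of that matrix is controlled by the following lemma. For blocks of order one, its second bound is a known inequality for positive numbers with a given sum [Cîrtoaje (2006)].

**Lemma 1.** *Let $\Gamma=I+E$ be positive definite, where $E=(E_{ij})_{0\le i,j\le h}\ne0$ has zero diagonal blocks. Let $\gamma_2,\gamma_3,\gamma_4$ be the averages, over distinct indices, of*
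$$\|E_{jk}\|_F^2,\qquad \operatorname{tr}(E_{kj}E_{ji}E_{ik}),\qquad\|E_{ji}E_{ik}\|_F^2,$$
*with $\gamma_3=\gamma_4=0$ if $h=1$. Then*
$$\frac{\operatorname{tr}(\Gamma^{-1}-I)}{\omega}\ge\frac{h\gamma_2^2}{\gamma_2+(h-1)\gamma_3-h\gamma_4}\ge4(1-1/\omega)^2\gamma_2,$$
*and the denominator is positive.*

*Proof.* Since $\operatorname{tr}E=0$, we have $\operatorname{tr}(\Gamma^{-1}-I)=\operatorname{tr}(E\Gamma^{-1}E)$. Let $\Lambda$ be the block diagonal part of $E^2$ and put $X=E-\Lambda$. Then $\operatorname{tr}(EX)=\operatorname{tr}E^2$, and the Cauchy–Schwarz inequality gives
$$(\operatorname{tr}E^2)^2\le\operatorname{tr}(E\Gamma^{-1}E)\operatorname{tr}(X\Gamma X),\qquad \operatorname{tr}(X\Gamma X)=\operatorname{tr}E^2+\operatorname{tr}E^3-\operatorname{tr}\Lambda^2.$$
Here $\operatorname{tr}E^2=\omega h\gamma_2$ and $\operatorname{tr}E^3=\omega h(h-1)\gamma_3$. For fixed $i$, put $H_j=E_{ij}E_{ji}$, $j\ne i$. Then $\operatorname{tr}(H_jH_k)=\|E_{ji}E_{ik}\|_F^2$ and
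$$(h-1)\Big\|\sum_jH_j\Big\|_F^2\ge h\sum_{j\ne k}\operatorname{tr}(H_jH_k).$$
Thus $\operatorname{tr}\Lambda^2\ge\omega h^2\gamma_4$, which proves the first inequality. Since $\gamma_3^2\le\gamma_2\gamma_4$, the denominator is at most $\gamma_2[1+(h-1)^2/(4h)]=\gamma_2\omega^2/(4h)$. ∎

Fix distinct $u_0,\dots,u_h$ whose nonzero differences lie in $S$. Let $r_a$ be the replication of treatment $a$, and let $\mathcal T$ be a set of treatments with $r_a\le\nu$. Define $Z_j$ to have rows indexed by $\{1,\dots,n\}\times\mathbb Z^D$ and columns indexed by $\mathcal T$. Its entry in row $(i,x)$ and column $a$ is one if $x+u_j\in\mathcal B$ and $d(i,x+u_j)=a$, and is zero otherwise.

Put $M_{jk}=Z_j'Z_k$ and $R_{\mathcal T}=\operatorname{diag}(r_a:a\in\mathcal T)$. Let the columns of $O$ be an orthonormal basis of $(R_{\mathcal T}^{1/2}1)^\perp$. Define
$$\Gamma_{jk}=O'R_{\mathcal T}^{-1/2}M_{jk}R_{\mathcal T}^{-1/2}O,\qquad 0\le j,k\le h.\tag{3}$$
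Then $\Gamma_{jj}=I$. Each $R_{\mathcal T}^{-1/2}M_{jk}R_{\mathcal T}^{-1/2}$ has norm at most one, because $Z_jR_{\mathcal T}^{-1/2}$ has orthonormal columns.

**Lemma 2.** *If $d$ is connected, then $\Gamma$ is nonsingular and*
$$L(d)\ge\frac1t\sum_{a=1}^t\frac{(r_a-n)^2}{r_a}+\frac{n^2}{t\nu}\cdot\frac{\operatorname{tr}(\Gamma^{-1}-I)}{\omega}.$$

*Proof.* Let $H$ be $R_{\mathcal T}^{1/2}O$ with zero rows added for the treatments outside $\mathcal T$. Its columns are contrasts. If $W'Y$ is the best linear unbiased estimator of $H'\tau$, then
$$T_0'W=H,\qquad T_s'W=0\ \ (s\in S),\qquad W'W=H'C_d^+H.$$
Extend $W$ by zero outside $\mathcal B$, and let row $(i,x)$ of $W_k$ be row $(i,x+u_k)$ of $W$. Since $u_j-u_k\in S$ for $j\ne k$,
$$(Z_jR_{\mathcal T}^{-1/2}O)'W_k=\delta_{jk}I.$$
So the matrix $(Z_jR_{\mathcal T}^{-1/2}O)_{0\le j\le h}$, whose Gram matrix is $\Gamma$, has full column rank. Projecting $W_k$ onto its column space gives $H'C_d^+H\ge(\Gamma^{-1})_{kk}$ for every $k$.

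Let $V_0=B_t\operatorname{diag}(1/r_a)B_t$, the covariance matrix in the absence of all nuisance parameters. Then $C_d^+\ge V_0$, $H'V_0H=I$ and $HH'\le\nu I$. Therefore
$$\operatorname{tr}C_d^+\ge\Big(1-\frac1t\Big)\sum_a\frac1{r_a}+\frac{\operatorname{tr}(\Gamma^{-1}-I)}{\omega\nu}.$$
The lemma follows because $\sum_ar_a=nt$. ∎

Let $\theta$ be the maximum, over $s\in S$, of the proportion of plots $x\in\mathcal B$ with $x+s\notin\mathcal B$. Under (A), $\theta\to0$.

**Theorem 1.** *For all $S$, $n$ and $\mathcal B$, every design satisfies*
$$L(d)\ge4(1-1/\omega)^2\big(1-\theta-2n/t-35n^{-1/3}\big).$$
*For an equireplicate design, the term $35n^{-1/3}$ may be omitted.*

*Proof.* We may assume that $L(d)\le4$ and that the bound is positive. Take $\epsilon=n^{-1/3}$, $\nu=(1+\epsilon)n$ and $\mathcal T=\{a:|r_a-n|\le\epsilon n\}$. Outside $\mathcal T$ we have $r_a\le2|r_a-n|/\epsilon$. Lemma 2 then gives
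$$\sum_{a\notin\mathcal T}r_a\le\frac4{\epsilon^2}\sum_a\frac{(r_a-n)^2}{r_a}\le\frac{16t}{\epsilon^2}=16\epsilon nt.\tag{4}$$
For $j\neq k$, the entries of $M_{jk}$ are therefore nonnegative integers with sum at least $nt(1-\theta-32\epsilon)$. The sum of their squares is no smaller. Each factor $O$ in (3) reduces the squared Frobenius norm by at most one, so
$$\gamma_2\ge nt(1-\theta-32\epsilon)/\nu^2-2.$$
Now apply Lemmas 1 and 2, using $(1+\epsilon)^{-3}\ge1-3\epsilon$. For an equireplicate design, take all the treatments and $\nu=n$. ∎

Equality holds in Lemma 1 when all off-diagonal blocks equal $\mu$ times one orthogonal projection, with $\mu=(h-1)/(2h)$. The designs of Section 3 realize $\mu=1/\rho$ for integers $\rho$. The next lemma shows that integer matrices cannot realize values just below $1/2$. Its proof counts subgraphs on four vertices, in the manner of Razborov (2007).

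**Lemma 3.** *Let $h\ge4$. For distinct $j,k\in\{0,\dots,h\}$, let $M_{jk}=M_{kj}'$ be $N\times N$ matrices of nonnegative integers with row sums at most $\nu$. Put $K^i_{jk}=M_{ji}M_{ik}/\nu$. Let $\langle\cdot\rangle$ denote the sum of entries divided by $N\nu$, averaged over distinct indices, with products inside the brackets taken entrywise. Set*
$$\mu=\frac{\langle MK\rangle}{\langle M^2\rangle},\qquad V=\langle(K-\mu M)^2\rangle,\qquad\delta=\langle M(M-1)\rangle+1-\langle M\rangle .$$
*If $2/5\le\mu\le1/2$, then $1/2-\mu\le C_0(V+\delta)$ for an absolute constant $C_0$.*

*Proof.* All implied constants below are absolute. Put $\zeta=V+\delta$. Let $A$ be the indicator of $M=1$, and form $K_A$ from $A$ as $K$ was formed from $M$. Then $\langle M-A\rangle\le\delta$ and $\langle(M-A)^2\rangle\le2\delta$. Both $\langle A\rangle$ and $\langle M^2\rangle$ are $1+O(\delta)$.

The matrices $M/\nu$, $A/\nu$ and $(M-A)/\nu$ have norm at most one, so $\langle(K-K_A)^2\rangle=O(\delta)$. Next expand $\langle MK\rangle$ using $M=A+(M-A)$. Terms with one factor $M-A$ are $O(\delta)$ because $K_A\le1$ entrywise. Terms with more are $O(\delta)$ by the norm bound. Hence
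$$\langle A(K_A-\mu)\rangle=O(\zeta),\qquad\langle(K_A-\mu A)^2\rangle=O(\zeta).\tag{5}$$

Regard $A$ as a graph with $h+1$ parts. Choose five distinct parts at random and relabel them $0,\dots,4$. Choose a vertex $a$ uniformly from part $0$. Independently for $k=1,\dots,4$, let $b_k$ be each neighbor of $a$ in part $k$ with probability $1/\nu$, and an isolated dummy vertex with the remaining probability.

Given the parts, $a$ and $b_1$, the events $b_1\sim b_k$, $k=2,3,4$, are independent. Their probabilities $\mu+y_k$ are the corresponding values $K_A(a,b_1)$, or zero if $b_1$ is a dummy. By (5), $\mathbb Ey_k=O(\zeta)$ and $\mathbb Ey_k^2=O(\zeta)$. So a specified edge, two-edge path or three-edge star on $b_1,\dots,b_4$ is present with probability $\mu$, $\mu^2$ or $\mu^3$, up to $O(\zeta)$. Two disjoint edges are independent given the parts and $a$, and are present with probability $\mu^2+O(\zeta)$.

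The ends of an induced two-edge path are nonadjacent, and both $a$ and the middle vertex are common neighbors of them. Such a path therefore has probability at most $\langle(1-A)K_A^2\rangle=O(\zeta)$. Outside an event of probability $O(\zeta)$, the graph on $b_1,\dots,b_4$ is thus a disjoint union of cliques. For such a graph,
$$1-\#\{\text{edges}\}+\#\{\text{pairs of disjoint edges}\}+\tfrac23\#\{\text{two-edge paths}\}-\tfrac32\#\{\text{three-edge stars}\}$$
equals one if there are no edges and zero in the other four cases. Taking expectations,
$$0\le1-6\mu+3\mu^2+8\mu^2-6\mu^3+O(\zeta)=(1-\mu)(1-2\mu)(1-3\mu)+O(\zeta).$$
On $[2/5,1/2]$ the product is at most $-(1/2-\mu)/5$. ∎

**Theorem 2.** *There is an absolute constant $\omega_0$ such that, if $\omega\ge\omega_0$ and (A) holds, then*
$$\liminf L^*\ge4(\omega-1)/(\omega+1).$$

*Proof.* Suppose $h\ge\max(10,4C_0)$, and consider a sequence of designs with $L(d)\to\ell<4$. Take $\mathcal T$ and $\nu$ as in the proof of Theorem 1, and use the notation of Lemma 3 with $N=|\mathcal T|$. By (4), $N\sim t$ and $\langle M\rangle\to1$.

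Entrywise, $R_{\mathcal T}^{-1/2}MR_{\mathcal T}^{-1/2}=(1+o(1))M/\nu$. The factors $O$ in (3) change each of $\gamma_2,\gamma_3,\gamma_4$ by a bounded amount. These three quantities are $O(t/n)$, by Lemmas 1 and 2 and the bounds $\gamma_4\le\gamma_2$, $|\gamma_3|\le\gamma_2$. Hence
$$\frac nt(\gamma_2,\gamma_3,\gamma_4)=\big(\langle M^2\rangle,\langle MK\rangle,\langle K^2\rangle\big)+o(1).$$
Pass to a subsequence along which $\langle M^2\rangle\to e\ge1$ and $\mu$, $V$, $\delta$ converge, keeping the same letters for their limits. Then $\delta=e-1$ and $\langle K^2\rangle\to e\mu^2+V$. Lemmas 1 and 2 give $\ell\ge4(1-1/\omega)^2e$, so that $e\le2$. They also give
$$\ell\,[e(1-\mu)(1+h\mu)-hV]\ge he^2.$$

With $x=1/2-\mu$ we have $(1-\mu)(1+h\mu)=(h+2)/4+x-hx^2$. Moreover, $x-hx^2\le C_0(V+\delta)$. This is trivial unless $0<x<1/h$, and in that case it follows from Lemma 3. The expression in square brackets is therefore at most
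$$e(h+2)/4+eC_0\delta+(2C_0-h)V\le e^2(h+2)/4.$$
Hence $\ell\ge4h/(h+2)$. ∎

## 3. Complete block designs with bounded loss

When $n$ is small relative to $t$, the neighbor counts cannot be uniform. The construction below concentrates their imbalance on one small space of treatment contrasts, the same for every $s\in S$. It combines three classical devices:

- the several groupings of a lattice design [Yates (1936)];
- affine maps of a finite field, as in perfect cyclic designs [Mendelsohn (1977)];
- multiplication by nonzero field elements, as in neighbor balanced designs [see Azaïs, Bailey and Monod (1993)].

We also use the following consequence of Bordenave and Collins (2019), Theorem 3, with the value of the norm due to Kesten (1959). For fixed $m\ge3$ and $v\to\infty$, the norm on $1^\perp$ of a sum of $m$ independent uniform $v\times v$ permutation matrices converges in probability to $2\sqrt{m-1}$.

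**Theorem 3.** *Under (A), $\limsup L^c\le c(q)$.*

*Proof.* For a positive definite matrix $G=\begin{pmatrix}I&F\\F'&H\end{pmatrix}$, whose first block has index $0$, define
$$\operatorname{ex}(G)=\operatorname{tr}[(G^{-1})_{00}-I]=\|F(H-F'F)^{-1/2}\|_F^2.\tag{6}$$
Let $S_0=S\cup\{0\}$, let $\mathcal U$ be the set of nonzero differences of $S_0$, and let $R=\max_{u\in\mathcal U}\|u\|_\infty$. Distances between plots refer to this norm.

Fix an integer $\rho\ge2$, a number $0<\eta<1/(4|S|)$ and a prime $m\equiv1\pmod q$ with $m>\max\{64,(R+1)^D\}$. There is a homomorphism $\chi:\mathbb Z^D\to\mathbb F_m^*$ with at most $q$ values and $\chi(s)\ne1$ on $S$. By (2), there is another, $\chi'$, with $\chi'(u)\ne1$ on $\mathcal U$.

*Step 1: the layout.* Let $p$ be the largest prime with $n_0=\rho m(p^D-1)\le n$, and put $g=p^D$. Then $n_0\sim n$ and $b/p\to\infty$. So $\mathcal B$ contains $mv$ disjoint cubes of side $p$, with centers congruent modulo $p$, where $t_0=mvg\sim t$ and $v\to\infty$. Index the cubes by $\mathcal Z=\mathbb F_m\times\{1,\dots,v\}$. Label $t_0$ *core treatments* by $\mathcal Z\times\mathbb F_g$.

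For $1\le l\le\rho$, partition $\mathcal Z$ into the clusters $\{(z_1,\sigma_{l,z_1}(i)):z_1\in\mathbb F_m\}$, $1\le i\le v$, where the $\sigma_{l,z_1}$ are permutations. Let $\Pi_l$ be the projection onto vectors constant on these clusters, and put $P=\rho^{-1}\sum_l\Pi_l$.

For independent uniform permutations, the intersection matrix of two partitions is a sum of $m$ independent uniform permutation matrices. For large $v$ we can therefore make all these matrices have norm at most $2\sqrt m$ on $1^\perp$. On $1^\perp$, the matrix $P$ then has rank at most $\rho v$ and eigenvalues in $[0,\mu_*]$, where
$$\mu_*=1/\rho+2/\sqrt m\le3/4.$$

Choose a subset of $\mathbb F_g^*$, closed under negation, whose proportion $\eta_n\le\eta$ tends to $\eta$. Put $\chi_\alpha=\chi'$ for $\alpha$ in this subset, and $\chi_\alpha=\chi$ otherwise. Let $\psi:\mathbb Z^D\to\mathbb F_g$ be reduction modulo $p$ followed by an additive isomorphism.

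The $n_0$ *main blocks* are indexed by $(l,y,\alpha)$, where $1\le l\le\rho$, $y\in\mathbb F_m$ and $\alpha\in\mathbb F_g^*$. For such a block, let $x\in\mathbb Z^D$ permute each cluster of partition $l$ through the map
$$z_1\mapsto y+\chi_\alpha(x)(z_1-y)$$
of the first coordinate. Write $x\circ z$ for this group action, and extend it to the core treatments by
$$x\cdot(z,w)=(x\circ z,\ w+\alpha\psi(x)).$$
Assign treatment $x\cdot(z,0)$ to the plot at offset $x$ from the center of cube $z$. The second coordinate of a treatment determines $x$, and the first then determines $z$. Thus every core treatment occurs once. Within a cube, the treatment at displacement $u$ from treatment $a$ is $u\cdot a$.

*Step 2: the Gram matrix without boundaries.* Let $N_u$ be the sum, over the main blocks, of the permutation matrices of $a\mapsto u\cdot a$. If $\chi_\alpha(u)\ne1$, then $u\circ z$ runs through the cluster of $z$ as $y$ varies. Consequently
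$$\frac{N_u}{n_0}=\frac1{g-1}\sum_{\alpha\ne0}P_{\alpha,u}\otimes Q_{\alpha\psi(u)},\qquad P_{\alpha,u}=\begin{cases}P,&\chi_\alpha(u)\ne1,\\ I,&\chi_\alpha(u)=1,\end{cases}\tag{7}$$
where $Q_w$ is the matrix of translation by $w$. Put $\Gamma^0=(N_{s'-s}/n_0)_{s,s'\in S_0}$. Its blocks preserve three orthogonal spaces: the constants, $\mathbb R^{\mathcal Z}\otimes1^\perp$ and $1^\perp\otimes1$. Redefine $\Gamma^0$ to be the identity on the constants, and extend it by the identity to the noncore treatments.

On $\mathbb R^{\mathcal Z}\otimes1^\perp$ we have $\sum_{\alpha\neq0} Q_{\alpha\psi(u)}=-I$ for $u\in\mathcal U$. So (7) has norm at most $\eta+1/(g-1)$ there, and at most $1/(g-1)$ if $u\in S$. This part of $\Gamma^0$ is eventually at least $I/2$. Its contribution to $\operatorname{ex}(\Gamma^0)$ is $O(t/g^2)=o(t/n)$.

On $1^\perp\otimes1$, each eigenvalue $\mu$ of $P$ contributes the matrix
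$$\mu J+(1-\mu)[(1-\eta_n)A+\eta_nI],\qquad A_{ss'}=\mathbb I\{\chi(s)=\chi(s')\},\quad s,s'\in S_0.$$
It is at least $\eta_nI/4$. The index $0$ is alone in its color class. If the other classes have sizes $k_1,k_2,\dots$, rank-one inversion shows that the value of (6) for this matrix is
$$\frac{\mu}{1-\mu}\cdot\frac{\kappa\mu}{1+\kappa\mu},\qquad\kappa=\sum_j\frac{k_j}{(1-\eta_n)k_j+\eta_n}\le\kappa_*:=\frac{q-1}{1-\eta}.$$
This value increases in $\mu$ and in $\kappa$. At most $\rho v\sim\rho^2t/n$ eigenvalues are nonzero, so
$$\limsup\frac nt\operatorname{ex}(\Gamma^0)\le\frac{\rho^2\kappa_*\mu_*^2}{(1-\mu_*)(1+\kappa_*\mu_*)}.\tag{8}$$
We have also shown that the least eigenvalue of $\Gamma^0$ stays bounded away from zero.

*Step 3: completing the blocks.* There remain $e=t-t_0=o(t)$ extra treatments, $e$ extra plots in each main block, and $n-n_0=o(n)$ extra blocks. Fill the extra blocks with independent uniform permutations of all treatments.

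In each main block choose $e$ *sites* in the cubes, at distance more than $R$ from each other and from the exterior of their cubes. This can be done so that every core treatment lies within distance $R$ of a site in only $o(n)$ blocks, uniformly. To see this when $e>0$, proceed block by block and avoid the treatments for which it has already happened $n\sqrt{e/t}$ times. There are $O(\sqrt{et})$ such treatments, so only $o(t)$ plots are ever excluded.

Assign the extra treatments to the sites, and the displaced treatments to the extra plots, by independent uniform bijections. The result is a complete block design.

Call a plot of a main block *regular* if all lattice points within distance $R$ lie in one cube and none is a site. All other plots of the design are irregular. Each core treatment occupies an irregular plot in only $o(n)$ blocks, uniformly. Only the boundaries of the cubes remain to be checked. Before displacement, treatment $(z,0)$ is always at a center. For $w\ne0$, treatment $(z,w)$ has a given offset for at most one $\alpha$, and only $O(g/p)$ offsets are near the boundary.

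For $s\ne s'$ in $S_0$, cancel the common pairs block by block to write
$$T_s'T_{s'}=N_{s'-s}-\Delta^-_{ss'}+\Delta^+_{ss'},$$
where $N_u$ is padded with zeros. Each block contributes a partial permutation matrix to $\Delta^\pm_{ss'}$, involving only treatments on irregular plots. Hence the row and column sums are $o(n)$ for core treatments and at most $n$ for extra treatments. Two extra treatments form a pair only in an extra block.

The squared norm of a nonnegative matrix is at most the product of its largest row and column sums. Apply this to the four submatrices indexed by core and extra treatments. Together with the corresponding count on the diagonal, it gives
$$\|\Delta^\pm_{ss'}\|=o(n),\qquad\|T_s'T_s-nI\|=o(n).\tag{9}$$

For some outcome of the random choices, we also have
$$\|\Delta^\pm_{0s}\|_F^2=o(nt)\qquad(s\in S).\tag{10}$$
There are three kinds of contribution.

- Consider $\Delta^-_{0s}$, and the pairs in $\Delta^+_{0s}$ formed in main blocks by two cube plots that are not sites. Their total number is $o(nt)$. The second coordinates of such a pair differ by $\alpha\psi(s)$, even across cubes, because the centers are congruent modulo $p$. The pair determines $\alpha$, so each entry is at most $\rho m$.
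- At most $4en$ pairs in main blocks involve a site or an extra plot. A given pair of treatments arises in this way with probability at most $2/e$ per block, independently over blocks. The expected squared norm is at most $4en(1+2n/e)=o(nt)$.
- The extra blocks likewise give an expected squared norm of at most $(n-n_0)t(1+2n/t)=o(nt)$.

*Step 4: the loss.* Let the columns of $O$ now be an orthonormal basis of the treatment contrasts. Let those of $W$ be an orthonormal basis of the span of the vectors $1-T_s1$, $s\in S$. Let $G$ be the Gram matrix of
$$\big(T_0O/\sqrt n\ \big|\ T_sO/\sqrt n,\ s\in S\ \big|\ U/\sqrt t\ \big|\ W\big).$$
The columns after the first group span the whole nuisance space. If $G$ is nonsingular, then $L(d)=n\operatorname{ex}(G)/(t-1)$.

Let $G^0$ be the compression $(O'\Gamma^0_{ss'}O)$, bordered by an identity matrix for $U$ and $W$. Its least eigenvalue is bounded away from zero. The inverse of a compression is at most the compression of the inverse, and $((\Gamma^0)^{-1})_{00}\ge I$. Therefore $\operatorname{ex}(G^0)\le\operatorname{ex}(\Gamma^0)$.

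The border of $G$ is negligible. We have $U'T_0O=0$ and $\|U'T_sO\|_F^2\le\theta nt$. The at most $|S|$ columns of $W$ are supported on plots $x$ with $x+S\not\subset\mathcal B$. These form a vanishing proportion of each block, so $\|U'W\|=o(\sqrt t)$. For such an $x$ and $s\in S_0$, the plot $x+s$, if it exists, is irregular and is not a site. Thus $\|T_s'W\|=o(\sqrt n)$.

The redefinition of $\Gamma^0$ on the constants changes each compressed block by a matrix of rank at most one and norm at most $e/t$. Also $n_0\sim n$ and $\|N_s/n_0\|_F^2=O(t/n)$ for $s\in S$. In the notation of (6), it now follows from (9) and (10) that
$$\|G-G^0\|=o(1),\qquad\|F-F^0\|_F^2=o(t/n).$$
So $G$ is nonsingular, and (6) gives
$$\operatorname{ex}(G)^{1/2}\le(1+o(1))\operatorname{ex}(G^0)^{1/2}+o(\sqrt{t/n}).$$
Hence $\limsup L^c$ is at most the right side of (8). Let $m\to\infty$ through primes congruent to $1$ modulo $q$, let $\eta\to0$, and take the infimum over $\rho$. ∎

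**Corollary 1.** *Assume (A) and $\omega=q$. If $q\le4$ or $q\ge\omega_0$, then $L^*$ and $L^c$ both converge to $c(q)$. In every case,*
$$\tfrac{48}{49}\,c(q)\le\liminf L^*\le\limsup L^c\le c(q).$$

*Proof.* The ratio of $c(q)$ to $4(1-1/q)^2$ is $1$ for $q\le4$. It is $225/224$ for $q=5$, $81/80$ for $q=6$ and $q^2/(q^2-1)$ for $q\ge7$. Apply Theorems 1–3. ∎

**Proposition 1.** *Under (A), independent uniformly randomized complete blocks satisfy $L(d)\ge|S|-o_P(1)$.*

*Proof.* With $O$ as in Step 4, put $F=(O'T_0'T_sO/n)_{s\in S}$ and $H=(O'T_s'T_{s'}O/n)_{s,s'\in S}$. Since $(1-x)^{-1}-1\ge x$ on $[0,1)$, the quantity $(t-1)L(d)/n$ is at least the squared Frobenius norm of the projection of $T_0O/\sqrt n$ onto the nuisance space. That is at least $2\|F\|_F^2-\operatorname{tr}(FHF')$. As $H_{ss}\le I$,
$$\frac{t-1}nL(d)\ge\|F\|_F^2-\sum_{s\ne s'}\operatorname{tr}(F_sH_{ss'}F_{s'}').$$
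As in Theorem 1, $\|F\|_F^2\ge|S|[t(1-\theta)/n-2]$.

Deleting the factors $O$ changes each remaining trace by a bounded amount. It becomes $n^{-3}$ times the number of triangles of treatments whose three pairs occur at prescribed displacements, summed over triples of blocks. Three equal blocks contribute at most $t$. In any other triple, one block is independent of the rest, and the expected contribution is at most $t/(t-1)$. The normalized count thus has expectation $O(t/n^2+1)=o(t/n)$. Markov's inequality completes the proof. ∎

## 4. The undirectional model

Now impose $\lambda_s=\lambda_{-s}$ in (1), and mark the corresponding quantities with a tilde. Let $d^+$ be the design with $2n$ blocks formed by the blocks of $d$ and their reflections in the center of $\mathcal B$. These reflections are the dual sequences of Zheng (2015), and the next lemma is a form of his symmetry argument.

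**Lemma 4.** *$C_{d^+}=2\tilde C_d$. Hence $L(d^+)=2\tilde L(d)$, where the left side is computed with $2n$ blocks.*

*Proof.* The quantity $\tau'C_{d^+}\tau$ is the minimum, over the nuisance parameters, of the squared length of the mean vector. This convex function is unchanged when each $\lambda_s$ is exchanged with $\lambda_{-s}$ and each block effect with that of the reflected block. It therefore has a minimizer fixed by the exchange. At such a point it is twice the corresponding function for $d$ under the undirectional model. ∎

**Theorem 4.** *Under (A),*
$$2(1-1/\omega)^2\le\liminf\tilde L^*\le\limsup\tilde L^c\le c(q)/2<2.$$
*Corollary 1 holds for $\tilde L^*$ and $\tilde L^c$ with $c(q)/2$ in place of $c(q)$.*

*Proof.* The lower bounds follow by applying Theorems 1 and 2 to $d^+$.

For the upper bound, carry out Step 1 of Theorem 3 with $2n$ in place of $n$. Keep only one $\alpha$ from each pair $\{\alpha,-\alpha\}$, as in the semibalanced arrays of Rao (1961). Complete these blocks by Step 3 to a design $d$ with $n$ blocks.

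Reflection replaces the displacement $u$ by $-u$. Since $P_{\alpha,-u}=P_{-\alpha,u}$, the reflected blocks supply exactly the omitted terms of (7). Their matrices $\Delta^\pm_{ss'}$ are the matrices $\Delta^\pm_{-s,-s'}$ of the original blocks. Thus (7)–(10) and Step 4 apply to $d^+$, and Lemma 4 gives the result. ∎

For left and right neighbors on a line, the least losses therefore tend to $1$ and $1/2$ under the two models, although their approximate optima coincide.

## 5. Interference of growing range

In this section $D=1$ and $S=\{\pm1,\dots,\pm h\}$, so $\omega=q=h+1$. Condition (A) is not assumed, and $h$ may be comparable to $n$.

Let $m>h$ be prime. Take a list of $u+2h$ sets of $m$ treatments, not necessarily disjoint, and call the middle $u$ sets *clusters*. Label the members of the $x$th set by $(y,x)$, $y\in\mathbb Z_m$. For $\alpha\in\mathbb Z_m$, form a *strip* by concatenating the $m$ sections
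$$\big((y+\alpha x,\ x):1\le x\le u+2h\big),\qquad y\in\mathbb Z_m.$$
For a cluster $K$, let $B_K$ be the projection onto the contrasts supported on $K$.

**Lemma 5.** *Suppose a design contains one or more such systems of $m$ strips on disjoint plots, each strip lying within a block. Then $C_d\ge m\sum_KB_K$, where the sum is over all their clusters.*

*Proof.* Take a contrast $f$ on the cluster at position $x$. Give each of the $m^2$ plots at that position the value of $f$ at its treatment, and give all other plots zero. This vector sums to zero in each strip, so it is orthogonal to $U$. For $s\in S$, the pair $(y+\alpha x,\ y+\alpha(x+s))$ runs once through $\mathbb Z_m^2$. So the vector is also orthogonal to $T_s$.

Different clusters give disjoint supports. The projection of $T_0\tau$ onto the span of all these vectors has squared length $m\sum_K\tau'B_K\tau$. ∎

**Theorem 5.** (i) *If $n\le h$ and $t>h^2+h+1$, no design is connected.*

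(ii) *For every $\epsilon>0$,*
$$\lim_{h\to\infty}\ \inf_{n\ge(1+\epsilon)h}\ \liminf_{t\to\infty}\ \max_d\mathcal E(d)=1.$$

(iii) *Let $n=2m$ for a prime $m>\max(h,10)$, and let $t\ge(2h+1)m(m+1)$. Then some complete block design satisfies*
$$\frac1{\mathcal E(d)}\le\frac{t+2(2h+1)m}{t-1}\Big(1+\frac2{m-2\sqrt m-2}\Big).$$
*For such $n$, both $L^*$ and $L^c$ tend to $4$ when $h\to\infty$ and $t/(hn^2)\to\infty$.*

*Proof.* (i) Apply Lemma 2 with all treatments and $u_j=j$. The matrix $(Z_0|\cdots|Z_h)$ has at most $n(t+h)$ nonzero rows. Nonsingularity of $\Gamma$ requires $(h+1)(t-1)\le n(t+h)$, which fails here.

(ii) Let $j=\lceil\sqrt n\rceil$, and let $m$ be the largest prime not exceeding $n-2j$. Then $m\sim n$. For large $h$ we have $m>\max(h,2j)$, and so $m^2/(m-j)<n$.

Select $j$ treatments as checks, as in the augmented designs of Federer (1956). Cover the others by $\lceil(t-j)/(m-j)\rceil$ sets of size $m-j$, and add the checks to each set to form a cluster. Arrange the clusters in $O(\sqrt t)$ systems of at most $\sqrt t$ clusters each.

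For fixed $n$ and $h$, the strips have length $O(\sqrt t)$ and total length $(1+o(1))tm^2/(m-j)$. They therefore fit into $n$ blocks when $t$ is large. Fill the remaining plots arbitrarily. By Lemma 5, the difference between any treatment and the mean of the checks is estimated with variance at most $(1+1/j)/m$. Hence $\operatorname{tr}C_d^+\le t(1+1/j)/m$ and
$$\liminf_{t\to\infty}\mathcal E(d)\ge\frac mn\cdot\frac j{j+1},$$
which tends to one with $n$.

(iii) Put $u=\lfloor t/m\rfloor-2h$ and $e=t-mu$. Then $2hm\le e<(2h+1)m\le u$. By Marcus, Spielman and Srivastava (2018), Theorem 1.1, some union of $m$ perfect matchings between two sets of $u$ vertices has all nontrivial adjacency eigenvalues at most $2\sqrt{m-1}$ in absolute value.

Cut $e$ edges of one matching into two half-edges each. Take the $t$ edges and half-edges as treatments and the vertices as clusters. Each side gives $u$ disjoint clusters. The $e$ treatments not in them supply the other $2h$ sets of the list, and any still left are placed at the end of each strip. Each side thus gives $m$ complete blocks.

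Let $N$ be the treatment–cluster incidence matrix and $R_1$ the diagonal matrix of its row sums. Lemma 5 gives $C_d\ge mC_1$, where $C_1=R_1-NN'/m$. A nonnegative definite generalized inverse of $C_1$ is
$$R_1^{-1}+R_1^{-1}ND_1^+N'R_1^{-1},\qquad D_1=mI-N'R_1^{-1}N.$$
Here $2D_1$ is the Laplacian of the graph of uncut edges, so its eigenvalues on $1^\perp$ are at least $m-2\sqrt m-2>0$. Also $\operatorname{tr}R_1^{-1}=\|R_1^{-1}N\|_F^2=t/2+e$. Therefore
$$\operatorname{tr}C_1^+\le\Big(\frac t2+e\Big)\Big(1+\frac2{m-2\sqrt m-2}\Big).$$
This proves the inequality, and hence $L^c\le4+O(m^{-1/2}+hm^2/t)$. Theorem 1 supplies the matching lower bound. ∎

**Remark 1.** The vectors in the proof of Lemma 5 are orthogonal to each other's translates by $s\in S$. The variance guarantees for the designs in (ii) and (iii) therefore persist under any stationary within-block correlation that vanishes beyond lag $h$. The correlation need not be known.

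## 6. Examples

The table lists the common neighborhoods, all of which have $\omega=q$. The last two columns are the limits under (A) given by Corollary 1 and Theorem 4. By Proposition 1, the column $|S|$ is an asymptotic lower bound for the loss of randomized complete blocks under model (1).

| Neighborhood | Cyclic coloring | $\lvert S\rvert$ | $\lim L^*$ | $\lim\tilde L^*$ |
|---|---|---|---|---|
| Line, range 1 | $x \bmod 2$ | 2 | $1$ | $1/2$ |
| Line, range 2 | $x \bmod 3$ | 4 | $16/9$ | $8/9$ |
| Line, range 3 | $x \bmod 4$ | 6 | $9/4$ | $9/8$ |
| Plane, four nearest plots | $x_1+x_2 \bmod 2$ | 4 | $1$ | $1/2$ |
| Hexagonal: $\pm(1,0),\pm(0,1),\pm(1,1)$ | $x_1+x_2 \bmod 3$ | 6 | $16/9$ | $8/9$ |
| Plane, eight surrounding plots | $x_1+2x_2 \bmod 4$ | 8 | $9/4$ | $9/8$ |
| Line, range $h\ge\omega_0$ | $x \bmod (h+1)$ | $2h$ | $4h/(h+2)$ | $2h/(h+2)$ |

By (2), the neighborhood $\{s:0<\|s\|_\infty\le h\}$ has $\omega=q=(h+1)^D$ in every dimension. For the 24 plots within distance two in the plane, the least loss is asymptotically between $3.686$ and $3.693$, while randomization loses at least $24$.

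The construction of Section 5 is useful at small sizes if border plots make the blocks circular. Let $m>h$ be prime, $t=m^2$ and $n=2m$. Take the $m$ blocks
$$x\mapsto(1+\alpha m)x\pmod{m^2},\qquad\alpha=0,\dots,m-1,$$
and the $m$ blocks obtained from them by exchanging the two base-$m$ digits of every treatment label. For $m=3$, the blocks are the rows of
$$\begin{bmatrix}0&1&2&3&4&5&6&7&8\\0&4&8&3&7&2&6&1&5\\0&7&5&3&1&8&6&4&2\\0&3&6&1&4&7&2&5&8\\0&4&8&1&5&6&2&3&7\\0&5&7&1&3&8&2&4&6\end{bmatrix}.$$
The proof of Lemma 5 applies at every position, because passing between sections only adds a constant to $y$. The clusters are the rows and columns of an $m\times m$ array. So $C_d$ dominates a matrix with eigenvalue $m$ of multiplicity $2(m-1)$ and eigenvalue $2m$ of multiplicity $(m-1)^2$. It follows that
$$\mathcal E(d)\ge\frac{m+1}{m+3},\qquad L(d)\le\frac{4m}{m+1}<4.$$
With $m=7$, this design compares 49 treatments in 14 circular blocks with efficiency at least $0.8$, while eliminating 12 sets of neighbor effects.
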